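# Robust regression under the small-ball condition is hard when the covariance is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-of-means estimators for linear regression reach the subgaussian rate, and tolerate a constant fraction of outliers, under a small-ball condition on the design. They do not need its covariance Σ. The spectral algorithm of Depersin does need Σ. We show that in the small-ball model every efficient algorithm needs it, assuming only the randomized Exponential Time Hypothesis.

If Σ is known up to a constant factor κ, the largest fraction of outliers that can be tolerated in polynomial time is of order 1/κ. Above this threshold, no polynomial number of samples allows one to improve on the zero estimator by one percent, even without noise. When Σ is unknown, the subgaussian rate is also out of reach for uncorrupted i.i.d. data with independent noise. The proof encodes a satisfying assignment as the only vector of an explicit subspace that is sparse both in space and in frequency.

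## 1 Introduction

Let $(X,Y)\in\mathbb R^d\times\mathbb R$, let $\beta^*$ minimize $\mathbb E(Y-\langle\beta,X\rangle)^2$, and let $\Sigma=\mathbb E XX^T$. The excess risk of $\beta$ is $\|\beta-\beta^*\|_\Sigma^2$, where $\|u\|_\Sigma^2=\langle u,\Sigma u\rangle$. We observe $N$ copies of $(X,Y)$, of which a subset $\mathcal O$ has been corrupted. An estimator has the *subgaussian rate* if, with probability $1-\delta$,

$$\|\hat\beta-\beta^*\|_\Sigma^2\le C\sigma^2\,\frac{d\vee\log(1/\delta)\vee|\mathcal O|}{N}\tag{1}$$

whenever the fraction on the right is below a small constant. Here $\sigma$ is the noise level.

Statistically, very little is needed for (1). It is reached by median-of-means procedures [25, 24, 12], and the equivalence of the $L_1$ and $L_2$ norms of linear forms in $X$ is enough [24]. This is the small-ball condition of [26]. These procedures take exponential time.

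Efficient algorithms all ask for more, and they fall into two families.

The first family relies on information about Σ. Depersin [11] obtains (1) by a spectral method under $L_4$–$L_2$ equivalence when Σ is known, and identifies this last requirement as the main limitation of his result. Other fast methods [8, 22, 1] work when Σ is known up to a factor κ, but the fraction ε of outliers must then satisfy at least $\varepsilon\kappa\lesssim1$.

The second family uses sum-of-squares programming [23, 9, 2]. It can dispense with Σ, but it requires moment bounds that have short proofs. Such proofs exist for all subgaussian designs [14]. For general designs, the known certificates lose a power of $d$ [21].

Existing lower bounds do not tell whether these extra assumptions are necessary. The statistical query and low-degree bounds of [15, 1] concern restricted classes of algorithms and Gaussian designs, and they disappear at about $d^2$ samples. Hardt and Moitra [18] derive hardness of robust subspace recovery from the Small-Set Expansion hypothesis, with no small-ball guarantee on the inliers. Barak et al. [3] show under the Exponential Time Hypothesis (ETH) that fourth moments are hard to *certify*, which does not imply that *estimation* is hard. Hopkins and Li [19] reach estimation of the mean under moment assumptions, from a nonstandard variant of Small-Set Expansion with unique solutions.

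We prove hardness of estimation from ETH, at every polynomial sample size. The model is Setting 1 below, in which θ denotes the small-ball constant.

**Theorem 1 (outliers).** *Assume ETH and let $\kappa\ge16$ be a power of 4. No randomized algorithm running in time $d^{o(\log\log d)}$ has the following guarantee. Let $P_0$ be any law satisfying Setting 1 with $\theta=16$,*
$$\kappa^{-1}I\preceq\Sigma\preceq I\qquad\text{and}\qquad Y=\langle\beta^*,X\rangle\in\{-1,1\},$$
*and let $P_1$ be any law. Given as many i.i.d. samples from $(1-\kappa^{-1})P_0+\kappa^{-1}P_1$ as it can read, the algorithm outputs with probability at least $2/3$ a vector $\hat\beta$ such that*
$$\|\hat\beta-\beta^*\|_\Sigma\le0.99\,\|\beta^*\|_\Sigma .$$

**Theorem 2 (no outliers).** *Assume ETH. Fix $a,C>0$ and an integer $c\ge2$. No randomized polynomial-time algorithm computes, from $N=d^c$ uncorrupted i.i.d. samples, an estimate with*
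$$\mathbb P\big(\|\hat\beta-\beta^*\|_\Sigma>C\sigma\big)\le e^{-aN}$$
*for every law that satisfies Setting 1 with $\theta=16$ and has symmetric noise independent of $X$.*

Since κ is arbitrary, Theorem 1 rules out every constant fraction of outliers when Σ is unknown. Theorem 2 rules out (1) even for $\mathcal O=\emptyset$.

The obstruction is the ignorance of Σ. Theorem 3 shows that, in the same model, a polynomial-time algorithm tolerates a fraction of order $1/\kappa$ of outliers, and reaches (1) when Σ is known. So the threshold in Theorem 1 is sharp up to a universal constant. For large κ, the problem of Theorem 1 is also solved exactly from $O(d)$ samples if time is unlimited.

The reduction has to produce inliers that satisfy the small-ball condition in *every* direction. For this, a hard problem must be encoded so that its solution is isolated in a strong analytic sense. Two tools achieve this.

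- **The uncertainty principle** [16]. A function on $\mathbb F_2^n$ and its Fourier transform are simultaneously as sparse as possible only for modulated cosets. Our design is a sum of random spikes and random characters. A linear form therefore violates the small-ball condition only if it is sparse in both bases.
- **Inverse theorems** [28, 17]. Approximate sparsity in both bases forces approximate subgroup structure. We impose enough symmetry to turn this into an exact subring, which is a partition of the coordinates. A partition of $k$ coordinates can carry $\Omega(k\log k)$ bits, while the dimension is only $2^{O(k)}$.

Section 2 gives the assumptions and the combinatorial lemmas. Section 3 analyzes the reduction, and Section 4 gives the matching algorithm. The lemmas are proved in Section 6.

## 2 Assumptions and preliminary results

### 2.1 Assumptions

**Setting 1.** Let $\xi=Y-\langle\beta^*,X\rangle$. We assume:

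1. $X$ and $Y$ have finite second moments, and Σ is invertible.
2. $\sigma^2:=\sup_{\|u\|_\Sigma\le1}\mathbb E\,\xi^2\langle u,X\rangle^2<\infty$.
3. $\|u\|_\Sigma\le\theta\,\mathbb E|\langle u,X\rangle|$ for all $u\in\mathbb R^d$.

The observed sample $(\tilde X_i,\tilde Y_i)_{i\le N}$ agrees with an i.i.d. sample outside a set $\mathcal O$. An adversary who sees the i.i.d. sample chooses $\mathcal O$ and the values on it.

This is the setting of [11], with Σ unknown and with $L_4$–$L_2$ equivalence replaced by the weaker item 3. If ξ is independent of $X$, then $\sigma^2=\mathbb E\xi^2$. Our hard distributions have finite support and rational coordinates.

By **ETH** we mean the randomized version: for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. By Calabro, Impagliazzo, Kabanets and Paturi [6], ETH implies the same statement for formulas promised to have at most one satisfying assignment.

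For a subset $A$ of a finite vector space over $\mathbb F_2$, the additive energy is
$$E(A)=\#\{(a_1,a_2,a_3,a_4)\in A^4:\ a_1+a_2=a_3+a_4\}.$$
We use three published results.

- **(BSG)** Balog–Szemerédi–Gowers, see [28]. If $E(A)\ge|A|^3/D$ with $D\ge2$, there is $A'\subset A$ with $|A'|\ge D^{-O(1)}|A|$ and $|A'+A'|\le D^{O(1)}|A'|$.
- **(PFR)** Gowers–Green–Manners–Tao [17]. If $|A'+A'|\le D|A'|$, then $A'$ is covered by at most $2D^{12}$ cosets of a subspace of size at most $|A'|$.
- **(QR)** Gowers, in the form given by Nikolov–Pyber [27]. Suppose that every nontrivial complex representation of a finite group Γ has degree at least $D$. Then $\Lambda\Lambda\Lambda=\Gamma$ for every $\Lambda\subset\Gamma$ with $|\Lambda|>D^{-1/3}|\Gamma|$.

### 2.2 A subspace attached to a formula

Fix κ as in Theorem 1. Put $R=10^{12}\kappa^3$. Let $m$ be the smallest even integer above $C_0\log_2R$, where $C_0$ is a large universal constant, and put $q=2^m$. These numbers do not depend on the formula. The $q$ elements of $\mathbb F_2^m$ are called *colors*.

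**Groups and labels.** Let φ be a formula on $n$ variables with three literals per clause, repetitions allowed. We group its variables, as in lower bounds for constraint satisfaction over large domains [29]. Put $p=\lfloor\frac14\log_2n\rfloor$. After adding fewer than $p$ variables forced to be false, split the variables into a set $V$ of $k=\lceil n/p\rceil$ groups of size $p$. An assignment is then a map $w:V\to H$, where $H=\{0,1\}^p$ is a set of $h=2^p\le n^{1/4}$ *labels*.

The *type* τ of a clause records the signs of its three literals and their positions within their groups. There are at most $8p^3$ types. Let $E_\tau\subset V^3$ be the set of triples of groups that carry a clause of type τ. Let $S_\tau\subset H^3$ be the set of label triples that satisfy such a clause. We add one more type, with $E_0=\{(i,i,i):i\in V\}$ and $S_0=\{(a,a,a):a\in H\}$.

**Profiles.** A *profile* $F$ chooses, for every τ, a multiset $F_\tau$ of $|E_\tau|$ elements of $S_\tau$. The number of profiles is at most
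$$(k^3+1)^{(8p^3+1)h^3}=2^{o(n)}.$$

Fix a profile and let $\mathcal I=H\sqcup V$. A map $y$ from $\mathcal I$ to any set is *balanced* if $y(E_\tau)=y(F_\tau)$ as multisets for every τ, where $y$ acts on triples entrywise.

Extend an assignment $w$ to $\bar w:\mathcal I\to H$ by the identity on $H$. We call $w$ a *solution* if $\bar w$ is balanced. Every solution satisfies φ, and every satisfying assignment is a solution for exactly one profile.

**The subspace.** Let $\Omega=(\mathbb F_2^m)^{\mathcal I}$ be the $\mathbb F_2$-vector space of colorings, and let $T\subset\Omega$ be the set of balanced colorings. The dimension of our regression problem is
$$d=|\Omega|=q^{h+k}=2^{O(n/\log n)}.\tag{2}$$

Every permutation ρ of the colors, linear or not, acts on Ω by $y\mapsto\rho\circ y$. A set or function is *invariant* if all these permutations preserve it. The set $T$ is invariant. Define
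$$W=\{f\in\mathbb R^\Omega:\ f\text{ is invariant and vanishes outside }T\}.$$
The orthogonal projection Π onto $W$ averages over orbits and restricts to $T$. It is computable in time $d^{O(1)}$.

Let $\mathcal F$ be the orthogonal and symmetric Fourier matrix, $(\mathcal Ff)(z)=d^{-1/2}\sum_y(-1)^{z\cdot y}f(y)$. A solution $w$ gives the invariant subspace
$$L_w=\{c\circ\bar w:\ c\in(\mathbb F_2^m)^H\}\subset T,\qquad|L_w|=q^h,\quad|L_w^\perp|=q^k .$$
It also gives the unit vector $v_w=q^{-h/2}\mathbf 1_{L_w}\in W$, for which $\mathcal Fv_w=q^{-k/2}\mathbf 1_{L_w^\perp}$.

The first lemma says that all additive structure of this size in $T$ comes from solutions.

**Lemma 1 (inverse theorem).** *Let $A\subset T$ be invariant, with $|A|\le Rq^h$ and $E(A)\ge q^{3h}/R$. Then there is a solution $w$ such that $A\cap L_w\ne\emptyset$.*

The second says that, when the solution is unique, every direction orthogonal to it is partly spread out in one of the two bases.

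**Lemma 2 (uncertainty).** *Suppose that $w$ is the only solution. Write $L=L_w$ and $v=v_w$. For a unit vector $f\in W$ orthogonal to $v$, let*
$$e_1^2=\sum_{\substack{y\notin L\\ \kappa q^hf(y)^2\le1}}f(y)^2,\qquad e_2^2=\sum_{\substack{z\notin L^\perp\\ \kappa q^k(\mathcal Ff)(z)^2\le1}}(\mathcal Ff)(z)^2 .$$
*Then $e_1+e_2\ge0.9$.*

## 3 Analysis of the reduction

Given φ and a profile, draw three vectors $b,b',\zeta\in\mathbb R^\Omega$ and a sign $Y$, with all entries independent:

- $b_y$ is Bernoulli with mean $1/(2\kappa q^h)$;
- $b'_z$ is Bernoulli with mean $1/(2\kappa q^k)$;
- $\zeta_y$ and $Y$ are uniform on $\{-1,1\}$.

Put
$$X^\circ=\sqrt\kappa\;\Pi\Big(q^{h/2}(b-\mathbb Eb)+q^{k/2}\mathcal F(b'-\mathbb Eb')\Big)+(I-\Pi)\zeta,\qquad X=YX^\circ.\tag{3}$$
Let $Q$ be the law of $(X,Y)$. It satisfies $\mathbb E_QXX^T\preceq I$. All the probabilities above are dyadic and all the coefficients are rational. Hence $Q$ can be sampled exactly in time $d^{O(1)}$, with no knowledge of a solution.

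Suppose now that there is exactly one solution, and keep the notation of Lemma 2. Define
$$J=\sum_{y\in L}b_y+\sum_{z\in L^\perp}b'_z,\qquad\beta^*=-\sqrt\kappa\,v .$$
Then $\mathbb EJ=1/\kappa$ and $\langle v,X^\circ\rangle=\sqrt\kappa\,(J-1/\kappa)$, so
$$Y-\langle\beta^*,X\rangle=\kappa JY.\tag{4}$$
Let $P_0$ be the law of $(X,Y)$ given $J=0$, and let $\Sigma_0=\mathbb E_{P_0}XX^T$. By (4), $P_0$ is a noiseless linear model and $\|\beta^*\|_{\Sigma_0}=1$. Since $\mathbb P(J\ne0)\le1/\kappa$, we have $Q=(1-\kappa^{-1})P_0+\kappa^{-1}P_1$ for some law $P_1$.

**Lemma 3 (the inliers).** *We have $\kappa^{-1}I\preceq\Sigma_0\preceq I$, and $\|u\|_{\Sigma_0}\le13\,\mathbb E_{P_0}|\langle u,X\rangle|$ for all $u$.*

The law $Q$ can also be seen as a large deviation of an uncorrupted model.

**Lemma 4 (a nearby heavy-tailed model).** *There is a law $P$ satisfying Setting 1 with $\theta=16$, with the same $\beta^*$, and with symmetric noise independent of $X$, such that*
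$$\sigma^2\le2/\kappa,\qquad\mathbb E_PXX^T\succeq\tfrac12\Sigma_0,\qquad\mathrm{KL}(Q\|P)\le6\kappa^{-1}\log\kappa .$$

Given a regression algorithm $\mathcal A$, we decide satisfiability as follows.

> **Algorithm 1 (reduction).** For every profile:
> 1. Run $\mathcal A$ on samples from $Q$, stopping it at its time bound. Let $\hat\beta$ be its output, or $0$ if it has none.
> 2. Compute $f=-\kappa^{-1/2}\Pi\hat\beta$ and $A=\{y:|f(y)|\ge q^{-h/2}/200\}$.
> 3. If $|A|\le Rq^h$ and $E(A)\ge q^{3h}/R$, accept φ.
>
> Reject φ if no profile leads to acceptance.

**Proof of Theorem 1.** Suppose that $\mathcal A$ has the stated guarantee, and let φ have at most one satisfying assignment. By (2), $d^{o(\log\log d)}=2^{o(n)}$. There are $2^{o(n)}$ profiles, so Algorithm 1 runs in time $2^{o(n)}$.

Since $f\in W$, the set $A$ is always invariant and contained in $T$. By Lemma 1, an unsatisfiable formula is never accepted.

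If φ is satisfiable, consider the profile of its satisfying assignment. By Lemma 3, the guarantee of $\mathcal A$ applies to $Q$. So, with probability at least $2/3$,
$$\|\hat\beta-\beta^*\|_{\Sigma_0}\le0.99.\tag{5}$$
We check that (5) forces acceptance.

Since $\Sigma_0\succeq\kappa^{-1}I$ and $\Pi v=v$, it gives $\|f-v\|_2\le0.99$. In particular $\|f\|_2\le2$, so $|A|\le400^2q^h\le Rq^h$.

On $L\setminus A$ we have $|f-v|\ge0.995\,q^{-h/2}$. Hence $|L\setminus A|\le(0.99/0.995)^2q^h\le0.99\,q^h$. All sums of two elements of $A\cap L$ lie in $L$, so Cauchy–Schwarz gives
$$E(A)\ge\frac{|A\cap L|^4}{|L|}\ge10^{-8}q^{3h}\ge q^{3h}/R .$$
Thus Algorithm 1 decides 3-SAT with at most one satisfying assignment in time $2^{o(n)}$, which contradicts ETH. ∎

**Proof of Theorem 2.** Suppose that $\mathcal A$ has the stated guarantee. Choose κ so large that $6\kappa^{-1}\log\kappa\le a/6$ and $2C/\sqrt\kappa\le0.99$, and run Algorithm 1. The running time and the unsatisfiable case are as before.

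In the satisfiable case, take the correct profile and the law $P$ of Lemma 4. Let $\mathcal B$ be the event that the error of $\mathcal A$, measured in the norm of $P$, exceeds $C\sigma$. By assumption $P^{\otimes N}(\mathcal B)\le e^{-aN}$, where the coins of $\mathcal A$ are included in the probability. The data-processing inequality gives
$$Q^{\otimes N}(\mathcal B)\le\frac{N\,\mathrm{KL}(Q\|P)+\log2}{aN}\le\frac13$$
for large $N$. Outside $\mathcal B$ we have $\|\hat\beta-\beta^*\|_{\Sigma_0}\le\sqrt2\,C\sigma\le2C/\sqrt\kappa$. So (5) holds with probability at least $2/3$, and we conclude as before. ∎

## 4 A matching algorithm

In this section, constants depend only on θ. Split the data into $K$ blocks $B_j$ of size $s=\lfloor N/K\rfloor$. Following [11], consider the block gradients
$$Z_j(\beta)=\frac1s\sum_{i\in B_j}(\tilde Y_i-\langle\beta,\tilde X_i\rangle)\tilde X_i=Z_j(\beta^*)+\tilde\Sigma_j(\beta^*-\beta),\qquad\tilde\Sigma_j=\frac1s\sum_{i\in B_j}\tilde X_i\tilde X_i^T .$$
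Let $\mathcal W$ be the set of probability vectors $\omega\in\mathbb R^K$ with all entries at most $2/K$.

> **Algorithm 2 (descent).** Start from $\beta_0=0$. At step $t$:
> 1. Find $\omega\in\mathcal W$ that minimizes $\big\|\sum_j\omega_jZ_j(\beta_t)Z_j(\beta_t)^T\big\|_{op}$ within a factor $1.6$.
> 2. Set $g_t=\sum_j\omega_jZ_j(\beta_t)$ and $\beta_{t+1}=\beta_t+10^{-9}\theta^{-2}g_t$.

Step 1 is the semidefinite program used for mean estimation in [7, 13]. It takes polynomial time.

**Theorem 3.** *In Setting 1 there is $C=C(\theta)$ such that the following hold.*

*(i) Suppose that $\kappa^{-1}I\preceq\Sigma\preceq I$ for some $\kappa\ge1$, and that*
$$C\big(\kappa|\mathcal O|+\kappa^2(d+\log(1/\delta))\big)\le K\le N/C .$$
*With probability at least $1-\delta$, the iterates of Algorithm 2 satisfy, for all $t$,*
$$\|\beta_t-\beta^*\|_\Sigma^2\le C\kappa^2\sigma^2K/N+e^{-t/(C\kappa)}\|\beta^*\|_2^2 .$$

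*(ii) With unlimited time, (1) is attained without any information on Σ.*

If Σ is known, whitening gives $\kappa=1$. Part (i) then extends the rate of [11] to designs with no fourth moment. Part (ii) is essentially known [24, 12], and we include it for completeness.

Put $c_0=(4\cdot10^5\theta^2)^{-2}$, $\alpha=c_0/\kappa$ and $r=\sigma/\sqrt{\alpha s}$.

**Lemma 5 (three processes).** *Under the hypotheses of (i), with probability at least $1-\delta$, the following hold for all $u,u'\in\mathbb R^d$:*

- *(a) $|\langle Z_j(\beta^*),u\rangle|\le r\|u\|_\Sigma$ for all but $3\alpha K$ blocks;*
- *(b) $|\langle u,\tilde\Sigma_ju'\rangle|\le1000\|u\|_\Sigma\|u'\|_\Sigma$ for all but $0.003K$ blocks;*
- *(c) $\langle u,\tilde\Sigma_ju\rangle\ge\|u\|_\Sigma^2/(4\theta^2)$ for all but $0.003K$ blocks.*

**Lemma 6 (good weights exist).** *On that event, for every β there is $\omega\in\mathcal W$ with*
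$$\Big\|\sum_j\omega_jZ_j(\beta)Z_j(\beta)^T\Big\|_{op}\le10\varrho^2,\qquad\text{where }\varrho=1000\|\beta^*-\beta\|_\Sigma+r .$$

**Proof of Theorem 3.** (i) Work on the event of Lemma 5 and let $\Delta=\beta^*-\beta_t$. By Lemma 6, the weights found in step 1 give operator norm at most $16\varrho^2$. In particular $\|g_t\|_2\le4\varrho$.

We now bound $\langle g_t,\Delta\rangle$ from below. The blocks that violate (a) for $u=\Delta$ have total weight at most $6\alpha$. By Cauchy–Schwarz, their contribution is at least
$$-4\varrho\sqrt{6\alpha}\,\|\Delta\|_2\ge-10\sqrt{c_0}\,\varrho\,\|\Delta\|_\Sigma .$$
Every other block satisfies $\langle Z_j(\beta_t),\Delta\rangle\ge\langle\Delta,\tilde\Sigma_j\Delta\rangle-r\|\Delta\|_\Sigma$, and the quadratic term is nonnegative. Those that also satisfy (c) have total weight at least $1/2$. By the choice of $c_0$,
$$\langle g_t,\Delta\rangle\ge\frac{\|\Delta\|_\Sigma^2}{10\theta^2}-2r\|\Delta\|_\Sigma\ge\frac{\|\Delta\|_\Sigma^2}{20\theta^2}-20\theta^2r^2 .$$
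Together with $\|g_t\|_2^2\le32(10^6\|\Delta\|_\Sigma^2+r^2)$, this gives
$$\|\beta^*-\beta_{t+1}\|_2^2\le\|\Delta\|_2^2-c'\|\Delta\|_\Sigma^2+C'r^2\le(1-c'/\kappa)\|\Delta\|_2^2+C'r^2$$
for some $c',C'>0$. Iterate, and use $\Sigma\preceq I$ and $r^2\le2\kappa\sigma^2K/(c_0N)$.

(ii) Take $K$ to be a large multiple of $d\vee\log(1/\delta)\vee|\mathcal O|$, and let $\hat\beta$ minimize
$$\Phi(\beta)=\sup_{u\ne0}\ \frac{\operatorname{med}_j\langle Z_j(\beta),u\rangle}{(\operatorname{med}_j\langle u,\tilde\Sigma_ju\rangle)^{1/2}} .$$
This definition commutes with linear changes of coordinates, so we may analyze it with $\Sigma=I$ and $\kappa=1$.

By (b) and (c), the denominator lies between $\|u\|_2/(2\theta)$ and $32\|u\|_2$. By (a), $\Phi(\beta^*)\le2\theta r$. For $u=\beta^*-\beta$, (a) and (c) bound the numerator below by $\|u\|_2^2/(4\theta^2)-r\|u\|_2$. Hence the lower semicontinuous function Φ has a minimizer, and every minimizer is within $Cr$ of $\beta^*$. ∎

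## 5 Conclusion

Under the small-ball condition, information on Σ has no effect on the statistical rate, but it determines what can be done in polynomial time. Knowing Σ up to a factor κ allows a fraction of outliers of order $1/\kappa$. Under ETH nothing more is possible, whatever the polynomial sample size.

The result has two limitations. First, our construction gives no control on fourth moments. It does not decide whether ETH implies the same hardness in the smaller class of $L_4$–$L_2$ designs considered in [11]. Some restriction on the class is unavoidable, since subgaussian designs are tractable [14]. Second, the time lower bound is only slightly superpolynomial. The exponent $\log\log d$ reflects the $O(k\log k)$ bits carried by a partition, and the true complexity may be much larger.

## 6 Proofs

### 6.1 Combinatorial proofs

**Proof of Lemma 1.** Constants in $O(\cdot)$ are universal. In particular they do not depend on $h$, $k$ or $C_0$. We repeatedly use that $m\ge C_0\log_2R$ with $C_0$ large.

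*Step 1: $A$ is dense in a subspace.* Since $E(A)\le|A|^3$, we have $q^h/R\le|A|\le Rq^h$ and $E(A)\ge|A|^3/R^4$. By (BSG) and (PFR), some coset of a subspace of size at most $|A|$ contains at least $R^{-O(1)}|A|$ points of $A$. The span $S$ of this coset satisfies
$$|S|\le2|A|,\qquad|A\cap S|\ge\eta|A|,\qquad\eta=R^{-O(1)} .$$

*Step 2: the subspace can be made symmetric under linear maps of the colors.* Let $\Gamma=GL_m(\mathbb F_2)$. It acts linearly on Ω and preserves $A$. For subspaces of Ω, let
$$D(U,U')=2\dim(U+U')-\dim U-\dim U' .$$
This is a Γ-invariant metric.

Each set $A\cap gS$, for $g\in\Gamma$, has density at least η in $A$. By Cauchy–Schwarz,
$$\mathbb E_g|A\cap S\cap gS|=\mathbb E_{g,g'}|A\cap gS\cap g'S|\ge\eta^2|A| .$$
So the set Λ of all $g$ with $|S\cap gS|\ge\eta^2|A|/2$ has density at least $\eta^2/2$ in Γ. For $g\in\Lambda$ we have $D(S,gS)=O(\log R)$.

Every nontrivial representation of Γ has degree at least $2^{m-1}-1$. Indeed, Γ is simple, so such a representation is faithful. Its restriction to the subgroup $\{I+e_1a^T:a_1=0\}\cong\mathbb F_2^{m-1}$ thus contains a nontrivial character. It then contains all of them, because the normalizer of this subgroup permutes them transitively.

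By (QR), $\Lambda\Lambda\Lambda=\Gamma$. The triangle inequality gives $D(S,gS)=O(\log R)$ for every $g\in\Gamma$.

We now find a Γ-invariant subspace close to $S$, a quantitative form of a principle of Schlichting and Bergman–Lenstra [5]. The function $\Psi(U)=\mathbb E_gD(U,gS)$ satisfies
$$\Psi(U_1+U_2)+\Psi(U_1\cap U_2)\le\Psi(U_1)+\Psi(U_2),$$
because $(U_1\cap U_2)+gS\subset(U_1+gS)\cap(U_2+gS)$. So the sum of two minimizers of Ψ is a minimizer, and there is a unique largest minimizer $U$. Since Ψ is Γ-invariant, so is $U$. Therefore
$$D(U,S)=\Psi(U)\le\Psi(S)=O(\log R).$$

View a coloring $y$ as a list of $m$ rows $y^1,\dots,y^m\in\mathbb F_2^{\mathcal I}$. The group Γ spans the algebra of all $m\times m$ matrices. Hence $U=\mathcal M^m$ for some subspace $\mathcal M\subset\mathbb F_2^{\mathcal I}$.

The subspace $S$ is covered by $R^{O(1)}$ cosets of $U$, so one of them contains at least $R^{-O(1)}|A|$ points of $A$. The quotient $\Omega/U$ is a direct sum of copies of $\mathbb F_2^m$. Thus a nonzero coset has at least $q-1$ distinct images under Γ, all containing the same number of points of $A$. It therefore contains at most $|A|/(q-1)$ such points, and the popular coset must be $U$ itself. We obtain
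$$|A\cap U|\ge R^{-O(1)}q^h\qquad\text{and}\qquad|U|\le R^{O(1)}q^h.\tag{6}$$
Since $|U|=q^{\dim\mathcal M}$, this forces $\dim\mathcal M=h$.

*Step 3: $\mathcal M$ is closed under pointwise products.* This step is a form of the multiplication test for the long code [4]. Suppose that $\mathcal M$ is not closed. The product then defines a nonzero bilinear map $\mathcal M\times\mathcal M\to\mathbb F_2^{\mathcal I}/\mathcal M$, which is nonzero on at least a quarter of all pairs. For $j\le m/2$, let
$$U_j=\{y\in U:\ y^{2j-1}y^{2j}\notin\mathcal M\}.$$
The rows of a uniform element of $U$ are independent. So the sets $U_j$ cover all but a fraction $(3/4)^{m/2}$ of $U$.

Fix $j$. For each of the $q/4$ vectors $t\in\mathbb F_2^m$ with $t_{2j-1}=t_{2j}=0$, the map $\rho_t(x)=x+x_{2j-1}x_{2j}\,t$ permutes the colors. If $y\in U_j$, row $l$ of $\rho_t\circ y$ lies in $\mathcal M$ exactly when $t_l=0$. So $\rho_t\circ y$ determines $t$, and then $y$. As $A$ is invariant, $|A\cap U_j|\le4|A|/q$. Therefore
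$$|A\cap U|\le\big((3/4)^{m/2}+2mR/q\big)q^h,$$
which contradicts (6).

*Step 4: decoding.* A subspace of $\mathbb F_2^{\mathcal I}$ closed under products is spanned by its nonzero elements of minimal support, and these supports are disjoint. Call them $\mathcal I_1,\dots,\mathcal I_h$. Let $\pi(i)=a$ for $i\in\mathcal I_a$, and $\pi(i)=0$ if $i$ lies in none of them. A uniform element of $U$ is $c\circ\pi$, where $c(0)=0$ and $c(1),\dots,c(h)$ are independent uniform colors.

Suppose that π is not balanced. For some τ, the difference between the multiplicities in $\pi(E_\tau)$ and in $\pi(F_\tau)$ is a nonzero integer array $G$ on $\{0,\dots,h\}^3$. Put $\chi_l(a)=(-1)^{c(a)_l}$. If $c\circ\pi$ is balanced, then
$$\sum_{a,a',a''}G(a,a',a'')\,\chi_{3j-2}(a)\,\chi_{3j-1}(a')\,\chi_{3j}(a'')=0\qquad\text{for all }j\le m/3 .$$
The vectors $\chi_l$ are independent. A nonzero real linear form in $\chi_l$ is nonzero with probability at least $1/2$. Applying this three times, each equation fails with probability at least $1/8$, independently of the others. Thus $|T\cap U|\le(7/8)^{\lfloor m/3\rfloor}q^h$. This contradicts (6), because $A\subset T$.

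So π is balanced. The condition for type $0$ gives $\pi(V)\subset\pi(H)$. Since π takes all the values $1,\dots,h$ and $|H|=h$, it maps $H$ bijectively onto $\{1,\dots,h\}$. The map $\bar w=(\pi|_H)^{-1}\circ\pi$ is balanced and is the identity on $H$. Its restriction $w$ to $V$ is a solution, and $U=L_w$. By (6), $A$ meets $L_w$. ∎

**Proof of Lemma 2.** Let
$$A=\{y\notin L:\kappa q^hf(y)^2>1\},\qquad B=L^\perp\cup\{z:\kappa q^k(\mathcal Ff)(z)^2>1\}.$$
Then $|A|\le\kappa q^h$ and $|B|\le2\kappa q^k$. By the triangle inequality,
$$1=\|\mathcal Ff\|_2\le e_1+e_2+\|\mathbf 1_B\mathcal F(\mathbf 1_Af)\|_2+\|\mathbf 1_B\mathcal F(\mathbf 1_Lf)\|_2 .$$
We show that each of the last two terms is at most $1/20$.

*The term on $A$.* The set $A$ is invariant, contained in $T$ and disjoint from $L$. Since $w$ is the only solution, Lemma 1 gives $E(A)<q^{3h}/R$.

Put $\mu=|B|/d\le2\kappa q^{-h}$ and $\psi(x)=d^{-1}\sum_{z\in B}(-1)^{z\cdot x}$. Then $|\psi|\le\mu$ and $\sum_x\psi(x)^2=\mu$, so $\sum_x\psi(x)^4\le\mu^3$. The matrix $\mathbf 1_A\mathcal F\mathbf 1_B\mathcal F\mathbf 1_A$ has entries $\psi(a+a')$ for $a,a'\in A$. Bound its operator norm by its Frobenius norm and apply Cauchy–Schwarz:
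$$\|\mathbf 1_B\mathcal F\mathbf 1_A\|_{op}^4\le\sum_{a,a'\in A}\psi(a+a')^2\le\sqrt{E(A)\mu^3}\le\sqrt{8\kappa^3/R}\le20^{-4}.$$

*The term on $L$.* The function $\phi=\mathcal F(\mathbf 1_Lf)$ has norm at most one, is Γ-invariant, and is constant on cosets of $L^\perp$. It vanishes on $L^\perp$, because $f\perp v$. The map $z\mapsto\big(\sum_{i:\bar w(i)=a}z_i\big)_{a\in H}$ identifies $\Omega/L^\perp$ with $(\mathbb F_2^m)^H$, so every nonzero coset has at least $q-1$ images under Γ. Hence $\phi^2\le1/((q-1)q^k)$ everywhere, and
$$\|\mathbf 1_B\phi\|_2^2\le\frac{2\kappa}{q-1}\le20^{-2}.\qquad∎$$

### 6.2 Stochastic proofs

**Proof of Lemma 3.** Conditioning on $J=0$ sets $b$ to zero on $L$ and $b'$ to zero on $L^\perp$. It leaves the law of the other entries unchanged.

First let $u\perp v$ be a unit vector, and write $f=\Pi u$ and $f'=u-f$. Then $f\perp v$, so $\sum_Lf=\sum_{L^\perp}\mathcal Ff=0$. By (3), under this conditioning,
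$$\langle u,X^\circ\rangle=\sum_{y\notin L}\sqrt{\kappa q^h}\,f(y)(b_y-\mathbb Eb_y)+\sum_{z\notin L^\perp}\sqrt{\kappa q^k}\,(\mathcal Ff)(z)(b'_z-\mathbb Eb'_z)+\sum_yf'(y)\zeta_y .$$
The terms are independent and centered, and the total variance is at most $\|f\|_2^2+\|f'\|_2^2=1$.

Let $S$ be the sum of the terms whose coefficient has absolute value at most one. These include all terms of the third sum. If $f\ne0$, they also include the terms counted by Lemma 2 for $f/\|f\|_2$. The Bernoulli means are below $0.01$, so
$$\mathbb ES^2\ge0.99\cdot\tfrac12(e_1^2+e_2^2)\|f\|_2^2+\|f'\|_2^2\ge\tfrac15 .$$
Each term of $S$ is bounded by one. Thus $\mathbb ES^4\le\mathbb ES^2+3(\mathbb ES^2)^2\le8(\mathbb ES^2)^2$. By the inequalities of Jensen and Hölder,
$$\mathbb E|\langle u,X^\circ\rangle|\ge\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac1{\sqrt{40}}.\tag{7}$$

Now let $u=\lambda v+u'$ with $u'\perp v$. Then $\langle u,X^\circ\rangle=-\lambda/\sqrt\kappa+\langle u',X^\circ\rangle$, and the second term is centered. Hence
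$$\lambda^2/\kappa+\|u'\|_2^2/5\le\|u\|_{\Sigma_0}^2\le\lambda^2/\kappa+\|u'\|_2^2,$$
which gives the bounds on $\Sigma_0$.

Finally let $M=\mathbb E|\langle u,X^\circ\rangle|$. Jensen's inequality gives $|\lambda|/\sqrt\kappa\le M$, and so $\mathbb E|\langle u',X^\circ\rangle|\le2M$. By (7), $\|u'\|_2^2\le160M^2$. Therefore $\|u\|_{\Sigma_0}^2\le161M^2\le(13M)^2$. ∎

**Proof of Lemma 4.** Let $Q_X$ and $Q_\xi$ be the laws under $Q$ of $X$ and of $\xi=\kappa JY$. Let $P_{0,X}$ be the law of $X$ under $P_0$. Put
$$P_X=(1-\kappa^{-2})P_{0,X}+\kappa^{-2}Q_X,\qquad P_\xi=(1-\kappa^{-2})\delta_0+\kappa^{-2}Q_\xi .$$
Under $P$, draw $X\sim P_X$ and $\xi\sim P_\xi$ independently, and let $Y=\langle\beta^*,X\rangle+\xi$. Hiding outliers in a rare event in this way is the usual device behind confidence lower bounds [10].

The noise is symmetric, so $\beta^*$ is the regression vector of $P$. Moreover $\sigma^2=\mathbb EJ^2\le\kappa^{-1}+\kappa^{-2}\le2/\kappa$.

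Since $\mathbb E_QXX^T\preceq I\preceq\kappa\Sigma_0$, we have
$$(1-\kappa^{-2})\Sigma_0\preceq\mathbb E_PXX^T\preceq(1+\kappa^{-1})\Sigma_0 .$$
By Lemma 3, item 3 of Setting 1 holds with constant $13\sqrt{1+\kappa^{-1}}/(1-\kappa^{-2})\le16$.

The map $(X,Y)\mapsto(X,\xi)$ is a bijection, so
$$\mathrm{KL}(Q\|P)=I_Q(X;\xi)+\mathrm{KL}(Q_X\|P_X)+\mathrm{KL}(Q_\xi\|P_\xi).$$
Let $\varepsilon=\mathbb P(J\ne0)\le1/\kappa$. By data processing, each of the last two terms is at most
$$\mathrm{KL}\big(\mathrm{Ber}(\varepsilon)\,\|\,\mathrm{Ber}(\varepsilon\kappa^{-2})\big)\le2\kappa^{-1}\log\kappa .$$
The mutual information is at most the entropy of ξ, which exceeds that of $J$ by $\varepsilon\log2$. The geometric law maximizes entropy on the nonnegative integers for a given mean, so the entropy of $J$ is at most $\kappa^{-1}(\log\kappa+2)$. Since $2+\log2\le\log16$, the three terms sum to at most $6\kappa^{-1}\log\kappa$. ∎

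**Proof of Lemma 5.** Fix $u,u'$ and consider a block of the uncorrupted sample.

- Inequality (a) fails with probability at most α, by Chebyshev's inequality and $\mathbb E\xi X=0$.
- Inequality (b) fails with probability at most $10^{-3}$, by Markov's inequality and Cauchy–Schwarz.
- For (c), the quadratic form is at least $\big(\frac1s\sum_i|\langle u,X_i\rangle|\big)^2$. The average inside has mean at least $\|u\|_\Sigma/\theta$ and variance at most $\|u\|_\Sigma^2/s$. So (c) fails with probability at most $4\theta^2/s\le10^{-3}$.

Uniformity follows as in [11, 12]. Each failure event is a polynomial inequality of degree at most four in $(u,u')$. By Warren's theorem [30], the three classes of events have VC dimension $O(d)$. By the VC inequality, with probability $1-\delta$, all empirical failure frequencies exceed their means by at most $O\big(\sqrt{(d+\log(1/\delta))/K}\big)\le\alpha$.

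Corruption affects at most $|\mathcal O|\le\alpha K$ blocks. Since $\alpha\le10^{-3}$, the three claims follow. ∎

**Proof of Lemma 6.** We use the Gaussian rounding argument of [13, 20]. Write $Z_j=Z_j(\beta)$. By (a), (b) and $\Sigma\preceq I$, for every $u$, fewer than $K/100$ blocks satisfy $|\langle Z_j,u\rangle|>\varrho\|u\|_2$.

Suppose that the lemma fails. By the minimax theorem, there is $M\succeq0$ of trace one such that $\sum_j\omega_j\langle Z_j,MZ_j\rangle>10\varrho^2$ for all $\omega\in\mathcal W$. Then more than half of the blocks satisfy $\langle Z_j,MZ_j\rangle>10\varrho^2$.

Draw $u\sim\mathcal N(0,M)$. For each of these blocks, $\mathbb P(\langle Z_j,u\rangle^2>10\varrho^2)\ge0.3$. Also $\mathbb P(\|u\|_2^2>10)\le0.1$. So the expected number of blocks with $|\langle Z_j,u\rangle|>\varrho\|u\|_2$ is at least $K/10$, a contradiction. ∎
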